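\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\Ind}[1]{\mathbf 1_{\{#1\}}}

\begin{document}

\title{A Layer-Cake Proof of the Linear Program\\ for the Minimax Meta-Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elkayam and Feder showed that, for a finite channel with matched decoding, the
prior-optimized error spectrum equals the minimax meta-converse and is computed
by one linear program. Their proof rests on two variational identities for the
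dithered pairwise error probability. We give a short self-contained proof of
the theorem and of both identities. The metric is cut into its level sets, and
on each level set we use only the elementary bounds on the probability of an
intersection. This replaces both the Neyman--Pearson argument and the exchange
argument, and it needs no minimax theorem or linear-programming duality. The
identities are obtained for every nonnegative measurable metric on standard
Borel alphabets, with a supremum over output laws that is attained under the
original hypotheses. Joint convexity of the output-optimized testing functional
in the level and the prior is read off the resulting formula.
\end{abstract}

\begin{IEEEkeywords}
Meta-converse, error spectrum, layer-cake formula, linear programming, pairwise
error probability, reverse channel.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The meta-converse of Polyanskiy, Poor, and Verd\'u~\cite{ppv} bounds the error
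probability of a channel code by that of a binary hypothesis test. Its best
form involves three nested optimizations, over an input prior, an output law,
and a test. For finite alphabets, Matthews~\cite{matthews} reduced them to a
linear program (LP).

Elkayam and Feder~\cite{ef} recently tied both objects to a third, the error
spectrum $F(Q_X;R)$, which also governs random coding. For a channel $W$ on
finite alphabets, matched decoding, and $R\ge0$, their result is
\begin{align}
\min_{Q_X}F(Q_X;R)
&=\min_{Q_X}\max_{Q_Y}\beta_{1-e^{-R}}(Q_X\times Q_Y;\,Q_X\cdot W)
\label{eq:main1}\\
&=1-\max_{\substack{Q_X,\,W^*:\\ W^*(x|y)\le e^RQ_X(x)}}
e^{-R}\sum_{x,y}W^*(x|y)\,W(y|x),\label{eq:main2}
\end{align}
where $W^*$ ranges over channels from the output alphabet to the input alphabet
\cite[Thms.~5 and~19]{ef}. The two lines come from two variational identities,
each proved there by its own optimality argument. Here both are derived from
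one elementary estimate.

\subsection{Level Sets as the Starting Point}

Two events of probabilities $s$ and $a$ intersect with probability between
$(s+a-1)^+$ and $\min\{s,a\}$. We take one event to be a level set of the
decoding metric and the other to be acceptance by a test. A threshold event of
the pairwise error probability (PEP) either contains a given level set or is
contained in it. It therefore attains the upper bound at all levels at once,
and its complement attains the lower bound. Integrating over levels gives the
reverse-channel program.

For the meta-converse we must also exhibit an output law. Call a pair (output,
level) \emph{heavy} if its level set has prior mass above $e^{-R}$. We take the
output of a random heavy pair. Under this law the constraint on a test is a
constraint on its average over the heavy pairs, and this average is all that
the lower bound requires.

\subsection{Contributions}

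The theorems are those of~\cite{ef}, up to a weakening of hypotheses. The
contribution is the proof.

\begin{enumerate}
\item \textbf{One estimate for both identities (Section~\ref{sec:pep}).}
For any nonnegative measurable metric on standard Borel alphabets,
Lemma~\ref{lem:layer} gives the meta-converse identity, the reverse-channel
identity, and joint convexity \cite[Thms.~5--7]{ef}. Integrability is used only
to show that the supremum over output laws is attained.

\item \textbf{The linear program (Section~\ref{sec:lp}).}
For finite alphabets and matched decoding,
\eqref{eq:main1}--\eqref{eq:main2} follow by substituting the likelihood for
the metric. We also recover the reduction of the LP to types for memoryless
channels.
\end{enumerate}

No result of~\cite{ef} is used. Beyond basic measure theory (Tonelli, monotone
convergence, Radon--Nikodym) we need one fact: a law on $[0,1]$ is determined
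by its moments. On finite alphabets even this can be dropped. The dual LP, the
achievability bounds, and the rate-gap theorem of~\cite{ef} are separate
results and are not treated here.

\subsection{Relation to Prior Work}

We know of three routes to all or part of \eqref{eq:main1}--\eqref{eq:main2}.
Matthews \cite[Prop.~15]{matthews} equates the LP with the fixed-error form of
the meta-converse; see also \cite[App.~B]{bf}. His argument is short, but it
invokes von Neumann's minimax theorem, is confined to finite alphabets, and
does not involve the spectrum. Elkayam and Feder~\cite{ef-calc} start from a
variational formula for $\beta$ derived from the Neyman--Pearson test, and use
Fan's minimax theorem to reach the dual of Matthews' LP, again on finite
alphabets. The proof in~\cite{ef} covers the whole statement. It has four
parts: a case analysis for the uniformity of the PEP, an atomlessness lemma, a
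Neyman--Pearson argument at a randomized quantile, and an exchange argument
over three regions. The sequel~\cite{ef-sequel} imports these results.
Lemmas~\ref{lem:pep} and~\ref{lem:layer} and the single line~\eqref{eq:key}
take the place of the four parts.

Our tools are classical. Cutting into level sets and bounding intersections is
the standard proof of the Hardy--Littlewood rearrangement
inequality~\cite{lieb-loss}. At a single output, the reverse-channel identity
is the dual representation of expected shortfall; see~\cite{fs}, and~\cite{hm}
for a different elementary proof. Uniformity of the PEP is that of the
distributional transform~\cite{ruschendorf}, and we regard the proof by
symmetry and moments as folklore.

Level sets have also appeared in this subject. Barman and Fawzi
\cite[Sec.~3.2]{bf} use likelihood increments to round the LP. For finite
matched channels, formula~\eqref{eq:upper} below is the water-filling form of
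\cite[Lem.~24]{ef}, which is deduced there \emph{from} the reverse-channel
identity. A one-level case of~\eqref{eq:lower} is \cite[Lem.~14]{ef-sequel}.
Our optimal output law is the one found in~\cite{ef-calc,ef}, described
differently (Remark~\ref{rem:law}). What we add is that the level-set formulas
can be proved first, from the definition of the PEP, and that they settle the
optimization over output laws as well as the one over reverse channels.

\subsection{Organization}

Section~\ref{sec:pep} proves the identities for a general metric.
Section~\ref{sec:lp} derives the LP and works an example, and
Section~\ref{sec:conc} concludes. The appendix treats attainment for metrics of
infinite mean and is not needed for the LP. We write $\cP(\cX)$ for the
probability measures on $\cX$, and set $r^+=\max\{r,0\}$ and $0\cdot\infty=0$.

\section{The Pairwise Error Probability and the Level Sets of the Metric}
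\label{sec:pep}

In this section $\cX$ and $\cY$ are standard Borel spaces, $Q_X\in\cP(\cX)$,
$P_Y\in\cP(\cY)$, and $m:\cX\times\cY\to[0,\infty]$ is jointly measurable.
Unless another law is indicated, $X\sim Q_X$, $Y\sim P_Y$, and a uniform
$U\in[0,1]$ are independent. The functions defined below are measurable by
Tonelli's theorem.

\subsection{The dithered pairwise error probability}

A \emph{candidate} is a pair $(x,u)\in\cX\times[0,1]$. At output $y$, the
candidate $(x',u')$ \emph{beats} $(x,u)$ if $m(x',y)>m(x,y)$, or if the two
scores are equal and $u'<u$.

\begin{definition}[Dithered PEP~\cite{ef}]
The PEP of $(x,u)$ at $y$ is the probability that $(X,U)$ beats it:
\[
p_e(x|y;u)\triangleq\PR\{m(X,y)>m(x,y)\}+u\,\PR\{m(X,y)=m(x,y)\}.
\]
We abbreviate $p_e\triangleq p_e(X|Y;U)$ and $p_c\triangleq1-p_e$.
\end{definition}

\begin{lemma}[Uniformity and nesting]\label{lem:pep}
Fix $y$ and let $p=p_e(X|y;U)$. Then $p$ is uniform on $[0,1]$. For all $t\ge0$
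and $w\in[0,1]$, one of the events $\{m(X,y)>t\}$ and $\{p\le w\}$ contains the
other.
\end{lemma}

\begin{IEEEproof}
Draw $k$ further independent copies of $(X,U)$. Given $(X,U)$, they all beat it
with probability $p^k$. The $k+1$ dithers are almost surely distinct, so
exactly one candidate is beaten by all the others. By symmetry,
$\E[p^k]=1/(k+1)$. These are the moments of the uniform law, and moments
determine a law on $[0,1]$ by the Weierstrass approximation theorem.

If the events were not nested, there would be a candidate with score $>t$ and
PEP $>w$, and another with score $\le t$ and PEP $\le w$. Every candidate that
beats the first also beats the second. So the first PEP is at most the second,
a contradiction.
\end{IEEEproof}

For finite $\cX$, uniformity can also be seen directly. The score classes, in
decreasing order, cut $[0,1]$ into consecutive intervals whose lengths are
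their masses, and given its class, $p$ is uniform on that interval.

\subsection{The layer bounds}

Define the mass of a level set, and a measure on pairs (output, level), by
\[
S(y,t)\triangleq Q_X\{x:m(x,y)>t\},\qquad
\mu(dy,dt)\triangleq P_Y(dy)\,dt\quad\text{on }\cY\times[0,\infty).
\]
A \emph{test} is a measurable map $T:\cX\times\cY\to[0,1]$. Its \emph{size} at
$y$ is $a_T(y)\triangleq\E[T(X,y)]$. We write $\E[mT]$ for $\E[m(X,Y)T(X,Y)]$.
The \emph{threshold test} at $w\in[0,1]$ is
\[
D_w(x,y)\triangleq\PR\{p_e(x|y;U)\le w\}.
\]
By Lemma~\ref{lem:pep}, it has size $w$ at every output.

\begin{lemma}[Layer bounds]\label{lem:layer}
Every test $T$ satisfies
\begin{equation}\label{eq:sandwich}
\int(S+a_T-1)^+\,d\mu\;\le\;\E[mT]\;\le\;\int\min\{S,a_T\}\,d\mu .
\end{equation}
For every $w\in[0,1]$, the test $D_w$ attains the upper bound and $1-D_w$
attains the lower bound:
\begin{align}
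\E\bigl[m\Ind{p_e\le w}\bigr]&=\E[mD_w]=\int\min\{S,w\}\,d\mu,
\label{eq:upper}\\
\E\bigl[m\Ind{p_e\ge w}\bigr]&=\E[m(1-D_w)]=\int(S-w)^+\,d\mu.
\label{eq:lower}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $m=\int_0^\infty\Ind{m>t}\,dt$, Tonelli's theorem gives
\begin{equation}\label{eq:cake}
\E[mT]=\int\E\bigl[T(X,y)\Ind{m(X,y)>t}\bigr]\,\mu(dy,dt).
\end{equation}
For $b,c\in[0,1]$, the product $bc$ is at least each of $0$ and $b+c-1$, and at
most each of $b$ and $c$. So the integrand lies between $(S+a_T-1)^+$ and
$\min\{S,a_T\}$, which proves~\eqref{eq:sandwich}.

For $T=D_w$, the integrand is the probability of the intersection of the two
nested events of Lemma~\ref{lem:pep}, namely $\min\{S,w\}$. For $T=1-D_w$ it is
therefore $S-\min\{S,w\}=(S-w)^+$. The first equalities in
\eqref{eq:upper}--\eqref{eq:lower} follow by averaging over $U$, since
$\PR\{p_e=w\}=0$ by uniformity.
\end{IEEEproof}

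\subsection{The meta-converse identity}

For a probability measure $P$ and a nonnegative measure $\nu$ on
$\cX\times\cY$, let
\[
\beta_\alpha(P;\nu)\triangleq
\inf\Bigl\{\int T\,d\nu:\ T\text{ a test},\ \int T\,dP\ge\alpha\Bigr\}.
\]
Write $(Q_X\times P_Y)\cdot m$ for the measure with density $m$ with respect to
$Q_X\times P_Y$. The integral of $T$ against it is $\E[mT]$.

\begin{theorem}[Meta-converse identity]\label{thm:meta}
For every $w\in[0,1]$,
\begin{equation}\label{eq:meta}
\E\bigl[m\Ind{p_e\ge w}\bigr]
=\sup_{Q_Y\in\cP(\cY)}
\beta_{1-w}\bigl(Q_X\times Q_Y;\,(Q_X\times P_Y)\cdot m\bigr).
\end{equation}
The supremum is attained if $w>0$ and $\E[m]<\infty$.
\end{theorem}

\begin{IEEEproof}
Let $A=\{S>w\}$ be the set of heavy pairs. By~\eqref{eq:lower}, the left side
of~\eqref{eq:meta} is $V\triangleq\int_A(S-w)\,d\mu$. The test $1-D_w$ has size
$1-w$ at every output, so it is feasible for every $Q_Y$. Hence
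$0\le\beta_{1-w}\le V$ for every $Q_Y$. If $\mu(A)=0$, then $V=0$ and we are
done, so assume $\mu(A)>0$.

Suppose first that $\mu(A)<\infty$. This holds if $w>0$ and $\E[m]<\infty$,
because $w\,\mu(A)\le\int S\,d\mu=\E[m]$. Let $Q_Y^\star$ be the $y$-marginal
of the probability measure $\mu(\,\cdot\cap A)/\mu(A)$. A test $T$ is feasible
for $Q_Y^\star$ exactly when $\int_Aa_T\,d\mu\ge(1-w)\,\mu(A)$. For every such
test, \eqref{eq:sandwich} gives
\begin{equation}\label{eq:key}
\E[mT]\;\ge\;\int_A(S+a_T-1)\,d\mu\;\ge\;\int_A(S-w)\,d\mu .
\end{equation}
Thus $\beta_{1-w}=V$ at $Q_Y^\star$.

If $\mu(A)=\infty$, use $A_n=A\cap\{t\le n\}$ in place of $A$. For large $n$ we
have $0<\mu(A_n)\le n$, and~\eqref{eq:key} shows that the supremum is at least
$\int_{A_n}(S-w)\,d\mu$. These integrals increase to $V$.
\end{IEEEproof}

With $w=e^{-R}$ and $\E[m]<\infty$ this is \cite[Thm.~5]{ef}. The pointwise
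finiteness hypothesis (A1) of that theorem is not needed.

\begin{remark}[The optimal output law]\label{rem:law}
The length $\tau_y$ of the interval $\{t:S(y,t)>w\}$ is a $(1-w)$-quantile of
$m(X,y)$. So $Q_Y^\star(dy)\propto\tau_yP_Y(dy)$, as in \cite[App.~B]{ef}.
Describing this law as a marginal spares us the quantile equation, the tie
fraction, and the likelihood ratio, whose denominator vanishes where
$\tau_y=0$. Note that $\mu(A)=0$ can occur for a nonzero metric. An example is
the noiseless ternary channel with matched metric, uniform prior, and $w=1/2$.
\end{remark}

\subsection{The reverse-channel identity}

For $w\in(0,1]$, let $\mathcal W_w$ be the set of Markov kernels $W^*$ from
$\cY$ to $\cX$ such that $W^*(\cdot|y)\le Q_X/w$, as measures, for
$P_Y$-almost every $y$. With $w=e^{-z}$ this is the constraint
$D_\infty(W^*\|Q_X\mid P_Y)\le z$ of~\cite{ef}.

\begin{theorem}[Reverse-channel identity]\label{thm:reverse}
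For every $w\in(0,1]$,
\begin{align}
\E\bigl[m\Ind{p_e\le w}\bigr]
&=\max_{W^*\in\mathcal W_w}w\,\E_{W^*\cdot P_Y}[m],\label{eq:rev-max}\\
\E\bigl[m\Ind{p_c\le w}\bigr]
&=\min_{W^*\in\mathcal W_w}w\,\E_{W^*\cdot P_Y}[m].\label{eq:rev-min}
\end{align}
The maximum is attained by $W^*(dx|y)=D_w(x,y)\,Q_X(dx)/w$.
\end{theorem}

\begin{IEEEproof}
If $W^*\in\mathcal W_w$, then $w\,(W^*\cdot P_Y)\le Q_X\times P_Y$. So
$w\,(W^*\cdot P_Y)$ has a density $T$ with values in $[0,1]$, and
$w\,\E_{W^*\cdot P_Y}[m]=\E[mT]$. Taking $y$-marginals gives $a_T=w$
$P_Y$-almost everywhere. Conversely, a test $T$ of size $w$ at every output
arises in this way from $W^*(dx|y)=T(x,y)\,Q_X(dx)/w$.

For such tests the two bounds in~\eqref{eq:sandwich} do not depend on $T$. By
Lemma~\ref{lem:layer}, the upper bound is attained by $D_w$ and the lower bound
by $1-D_{1-w}$, both of size $w$. Their values are $\E[m\Ind{p_e\le w}]$ and
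$\E[m\Ind{p_e\ge1-w}]=\E[m\Ind{p_c\le w}]$.
\end{IEEEproof}

This is \cite[Thm.~6]{ef}, without its two finiteness hypotheses.

\subsection{Joint convexity in the level and the prior}

\begin{corollary}[Joint convexity]\label{cor:convex}
For fixed $P_Y$ and $m$, the $[0,\infty]$-valued function
\[
(\alpha,Q_X)\longmapsto
\sup_{Q_Y}\beta_\alpha\bigl(Q_X\times Q_Y;\,(Q_X\times P_Y)\cdot m\bigr)
\]
is convex on $[0,1]\times\cP(\cX)$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:meta} and~\eqref{eq:lower} it equals $\int(S+\alpha-1)^+\,d\mu$.
At each $(y,t)$, the integrand is the positive part of an affine function of
$(\alpha,Q_X)$.
\end{IEEEproof}

In \cite[Thm.~7]{ef} this is stated on a smaller set of priors, with a maximum
over $Q_Y$. The appendix checks that the supremum is attained on that set.

\section{The Minimax Meta-Converse as a Linear Program}\label{sec:lp}

From here on, $\cX$ and $\cY$ are finite and $W$ is a channel from $\cX$ to
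$\cY$. The metric is \emph{matched}: at each $y$ it orders the inputs as
$W(y|\cdot)$ does. All such metrics have the same PEP. The \emph{error
spectrum}~\cite{ef} is
\[
F(Q_X;R)\triangleq\PR_{Q_X\cdot W}\{-\log p_e\le R\},\qquad R\ge0,
\]
where now $(X,Y)$ has law $(Q_X\cdot W)(x,y)=Q_X(x)W(y|x)$, and $U$ remains
independent.

\subsection{The linear program}

\begin{theorem}[{Elkayam--Feder \cite[Thms.~5 and~19]{ef}}]\label{thm:lp}
Let the alphabets be finite, the metric matched, and $R\ge0$. For every prior
$Q_X$,
\begin{align}
F(Q_X;R)&=\max_{Q_Y}\beta_{1-e^{-R}}(Q_X\times Q_Y;\,Q_X\cdot W)
\label{eq:F-beta}\\
&=\sum_y\int_0^1\bigl(Q_X\{x:W(y|x)>s\}-e^{-R}\bigr)^+\,ds.
\label{eq:F-layer}
\end{align}
The minimum of $F(\,\cdot\,;R)$ is attained, and $1-\min_{Q_X}F(Q_X;R)$ is the
value of the LP
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&e^{-R}\sum_{x,y}W^*(x|y)\,W(y|x)\\
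\text{subject to}\quad&\sum_xQ_X(x)=1,\qquad\sum_xW^*(x|y)=1\quad\forall y,\\
&0\le W^*(x|y)\le e^RQ_X(x)\quad\forall x,y,
\end{aligned}
\end{equation}
which has $O(|\cX||\cY|)$ variables $(Q_X,W^*)$ and $O(|\cX||\cY|)$
constraints.
\end{theorem}

\begin{IEEEproof}
Take $w=e^{-R}$, $P_Y$ uniform, and $m(x,y)=|\cY|\,W(y|x)$. Then
$(Q_X\times P_Y)\cdot m=Q_X\cdot W$. In the notation of Section~\ref{sec:pep},
it follows that $\E[m]=1$ and $F(Q_X;R)=\E[m\Ind{p_e\ge w}]$.
Theorem~\ref{thm:meta} now gives~\eqref{eq:F-beta}, and~\eqref{eq:lower} with
$t=|\cY|s$ gives~\eqref{eq:F-layer}.

By \eqref{eq:lower}, \eqref{eq:upper} and~\eqref{eq:rev-max},
\[
1-F(Q_X;R)=\E[mD_w]
=\max_{W^*\in\mathcal W_w}e^{-R}\sum_{x,y}W^*(x|y)\,W(y|x).
\]
The right side is~\eqref{eq:lp} with $Q_X$ held fixed, so it remains to
maximize over $Q_X$. The maximum exists because the feasible set
of~\eqref{eq:lp} is compact and nonempty.
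\end{IEEEproof}

This proves \eqref{eq:main1}--\eqref{eq:main2}. In the variables
$e^{-R}W^*(x|y)$, the program~\eqref{eq:lp} is Matthews' nonsignaling LP for
$M=e^R$ messages \cite[Eq.~(36) and Prop.~13]{matthews}.

\subsection{Memoryless channels and types}

The usual averaging argument~\cite{matthews,ef} need only be applied to the
prior, because an optimal reverse channel is explicit.

\begin{corollary}[Type reduction]\label{cor:types}
For the channel $W^{\otimes n}$, the LP~\eqref{eq:lp} has an optimal solution
in which $Q_X(x)$ depends only on the type of $x$, and $W^*(x|y)$ only on the
joint type of $(x,y)$. For fixed finite alphabets it therefore reduces to an LP
with a number of variables and constraints polynomial in $n$.
\end{corollary}

\begin{IEEEproof}
Expression~\eqref{eq:F-layer} is convex in $Q_X$ and is unchanged when the $n$
coordinates are permuted. Averaging a minimizer over all permutations gives an
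invariant minimizer. For this prior, $D_{e^{-R}}$ is invariant under permuting
$x$ and $y$ together, and so is the optimal reverse channel
$e^RQ_X(x)D_{e^{-R}}(x,y)$. Restricted to invariant solutions, the LP has one
variable per input type and one per joint type. Its constraints are the
normalization of the prior, one equation per output type, and two inequalities
per joint type.
\end{IEEEproof}

\subsection{Worked example: one use of the Z-channel}

Let $W(0|0)=1$ and $W(0|1)=\delta$ on binary alphabets, and put $q=Q_X(1)$ and
$w=e^{-R}$. At output $0$, the level set has mass $1$ for $s<\delta$ and mass
$1-q$ for $\delta\le s<1$. At output $1$, it has mass $q$ for $s<1-\delta$ and
is empty otherwise. By~\eqref{eq:F-layer},
\[
F(Q_X;R)=\delta(1-w)+(1-\delta)\bigl[(1-q-w)^++(q-w)^+\bigr].
\]
This is convex in $q$ and symmetric about $q=\tfrac12$, so the minimax
meta-converse is $\delta(1-w)+(1-\delta)(1-2w)^+$. For two messages it equals
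$\delta/2$, the error probability of the code $\{0,1\}$.

\section{Conclusion}\label{sec:conc}

\emph{Both variational identities follow from the bounds on an intersection.}
For a nonnegative measurable metric, the PEP threshold tests attain these
bounds on every level set, and the heavy level sets supply the output law for
the meta-converse.

\emph{The linear program needs no duality theory.} For a finite channel with
matched decoding, the spectrum, the output-optimized meta-converse, and one
minus the reverse-channel value all equal~\eqref{eq:F-layer} at each prior.
Their minima over priors therefore agree.

\appendices
\section{Attainment Without a Finite Mean}

Let $g(x)=\E[m(x,Y)]$, and assume only that $g<\infty$ $Q_X$-almost everywhere,
as in \cite[Thm.~7]{ef}. We show that the supremum in~\eqref{eq:meta} is
attained for every $w\in[0,1]$.

If $w=0$, take $Q_Y=P_Y$. Every feasible test then equals $1$ almost everywhere
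under $Q_X\times P_Y$, so $\beta_1=\E[m]$, which is the left side
of~\eqref{eq:meta}.

If $w>0$, choose $K<\infty$ with $Q_X\{g>K\}\le w/2$. For every $(y,t)\in A$,
\[
Q_X\{x:\ g(x)\le K,\ m(x,y)>t\}\ge S(y,t)-w/2>w/2 .
\]
The integral of the left side against $\mu$ over all $(y,t)$ is
$\E[g(X)\Ind{g(X)\le K}]\le K$. Hence $\mu(A)\le2K/w<\infty$, and the proof of
Theorem~\ref{thm:meta} gives a maximizer.

\end{document}
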